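# Multi-class Chow Bounds for the Majority Vote

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Chow's theorem, a weighted majority vote is determined by its correlations with the individual inputs. Robust versions of the theorem say how precisely these correlations must be known in order to determine the vote up to error $\varepsilon$. To our knowledge, such versions exist only for two classes. In this paper, we determine the required precision for every number of classes $K$. On the Boolean cube, uniformly in the dimension, it is
$$\varepsilon^{\,[\Theta(\log\log(1/\varepsilon)+K\log K)]^{K-1}}.$$
Each additional class thus multiplies the exponent, and the precision is doubly exponentially small in $K$ even at constant error. We prove sufficiency by minimizing a first-order transductive bound over the weights of the vote. We prove necessity by a construction in which every new class cancels the discrepancy left by the previous ones. We also give a reconstruction algorithm, and show that for Gaussian inputs the optimal exponent is $2^{K-1}$.

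## 1 Introduction

We study multi-class problems in which the labels are known only through first-order statistics, namely the frequency of each class and its correlation with each input. This happens when only the risks of individual voters are reported, or when each labeled example reveals a single attribute (Ben-David and Dichterman, 1998).

Such statistics can certify a majority vote. If the true labels and the predictions of the vote have identical statistics, then the vote makes no error (Chow, 1961). Since the statistics are always estimated, we need to know the precision $\delta_K(\varepsilon)$ at which their agreement guarantees an error below $\varepsilon$. For $K=2$, this is the structural question behind the Chow parameters problem. For $K\ge3$, we know of no earlier bound independent of the dimension. A one-versus-all reduction does not apply, because the region of a class is an intersection of halfspaces.

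In this paper, we start from the transductive bound of Feofanov et al. (2021). It controls the error of a majority vote by one linear statistic of the labels, together with the distribution of votes on unlabeled data. Those authors minimize the bound over thresholds in order to select pseudo-labels. We minimize a bound of the same form over all weights, and we show that the outcome is optimal. With
$$\Lambda:=\log\log(1/\varepsilon)+K\log K,$$
our main result is that there are absolute constants $c,C,\varepsilon_0>0$ such that, for all $K\ge2$ and $\varepsilon\le\varepsilon_0$,
$$(c\Lambda)^{K-1}\log\frac1\varepsilon\ \le\ \log\frac1{\delta_K(\varepsilon)}\ \le\ (C\Lambda)^{K-1}\log\frac1\varepsilon. \tag{1}$$
In particular, as $\varepsilon\to0$, no fixed power of the precision for $K$ classes suffices for $K+1$ classes.

Section 2 reviews earlier work, and Section 3 fixes the notation. Section 4 proves both sides of (1) and gives the algorithm. Section 5 treats Gaussian inputs, and Section 6 lists the remaining questions.

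## 2 Related Work

Robust forms of Chow's theorem have a long history in the binary case. Goldberg (2006) obtained a bound that depends on the dimension, and O'Donnell and Servedio (2011) gave the first dimension-free one. The closest work to ours is De et al. (2014), who proved
$$\varepsilon^{O(\log^2(1/\varepsilon))}\le\delta_2(\varepsilon)\le\varepsilon^{\Omega(\log\log(1/\varepsilon))}.$$
Their right-hand side rests on Håstad (1994), and it agrees with (1) at $K=2$. Our subject is what happens when classes are added. Diakonikolas and Kane (2019) extended robustness to polynomial threshold functions, again with two classes.

When complete labeled examples are available, a learner can use more than first-order statistics. Chandrasekaran et al. (2025) do so for halfspaces on the cube, and Diakonikolas et al. (2026) study multi-class linear classifiers with Gaussian inputs. Our lower bounds do not restrict such algorithms.

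The transductive bound is due to Amini et al. (2008) in the binary case, and we follow the probabilistic multi-class formulation of Feofanov et al. (2021). Several other tools are borrowed.

- Reducing weights by Diophantine approximation goes back to Frank and Tardos (1987). Nearly integral rescalings also appear in Diakonikolas and Kane (2019).
- Lemma 2 links concentration to approximate common denominators, as in Rudelson and Vershynin (2008). Its proof uses the Fourier method of Halász (1977), dissociated sets as in Tao and Vu (2009), and the covering argument of Ruzsa (1999).
- The repeated squaring in Section 5 resembles error bounds for semidefinite systems (Sturm, 2000).

## 3 Framework and Definitions

The classes are $1,\dots,K$. Until Section 5, the input $X$ is uniform on $\{-1,1\}^n$. We write $\bar x=(1,x)$, with coordinates numbered $0,\dots,n$. The symbol $\log$ denotes the base-2 logarithm, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_1$ is the sum of absolute entries.

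A matrix $W$ with rows $w_1,\dots,w_K\in\mathbb R^{n+1}$ defines the *majority vote*
$$f(x)=\arg\max_c\ \langle w_c,\bar x\rangle.$$
We require the maximizer to be unique. Tie-breaking in a fixed order is included, since the intercepts can be perturbed.

A *labeling* is a conditional distribution $g_c(x)=P(Y=c\mid X=x)$, and a classifier is regarded as a deterministic labeling. The *Chow matrix*, the *Chow distance* and the *risk* are
$$\chi(g):=\mathbb E[g(X)\bar X^\top],\qquad d(f,g):=\|\chi(f)-\chi(g)\|,\qquad R(f,g):=\mathbb E[1-g_{f(X)}(X)].$$
Every column of $\chi(f)-\chi(g)$ sums to zero. The quantity in (1) is
$$\delta_K(\varepsilon):=\inf\{d(f,g):\ R(f,g)\ge\varepsilon\},$$
where the infimum is over all dimensions $n$, all majority votes $f$ and all labelings $g$.

These definitions have a direct reading in terms of voters. The stump that predicts $c$ if $x_i=1$ and $c'$ otherwise has vote vector $\frac12(e_c+e_{c'})+\frac{x_i}2(e_c-e_{c'})$. Nonnegative combinations of such vectors produce every $W$, up to adding a common vector to its rows. Our classifiers are therefore the weighted majority votes of stumps. Likewise, knowing $\chi(g)$ amounts to knowing the Gibbs risk of every distribution over stumps.

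## 4 Dimension-free Chow Bounds and Their Application

We first bound the risk using an auxiliary weight matrix. We then optimize this matrix and show that the resulting bound is tight.

### 4.1 First-order bound on the risk

For any $W$, which need not represent $f$, define
$$H_f(W):=\mathbb E\max_{c\ne f(X)}\big(1-\langle w_{f(X)}-w_c,\bar X\rangle\big)_+,\qquad D(W):=\max_{c,c'}\|w_c-w_{c'}\|.$$
The first quantity is the hinge loss of Crammer and Singer (2001) on the pseudo-labels $f(X)$. It does not involve the true labels.

**Lemma 1.** *For all $f$, $g$ and $W$,*
$$R(f,g)\le H_f(W)+\langle W,\chi(f)-\chi(g)\rangle\le H_f(W)+\sqrt K\,D(W)\,d(f,g).$$

*Proof.* For every $x$ and $y$,
$$\mathbb 1\{y\ne f(x)\}\le\max_{c\ne f(x)}\big(1-\langle w_{f(x)}-w_c,\bar x\rangle\big)_++\langle w_{f(x)}-w_y,\bar x\rangle.$$
Taking expectations gives the first inequality. For the second, subtract $w_1$ from all rows and apply the Cauchy–Schwarz inequality. ∎

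Replacing $W$ by $W/\gamma$ gives the structure of the bound of Feofanov et al. (2021): a term for the examples with confidence below $\gamma$, plus a Gibbs-type term divided by $\gamma$. Rescaling alone is not enough for us, because a constant fraction of the margins may be arbitrarily small compared with $D(W)$. We need to shrink the large margins while preserving the small ones.

### 4.2 Contraction of the weights

The following lemma shows that a margin which is often small has arithmetic structure.

**Lemma 2.** *Let $k\ge2$, $s>0$ and $\rho\in(0,1]$, and suppose that $P(|\langle w,\bar X\rangle|\le s)\ge2^{-k}$. Then $[0,1/s]$ can be partitioned into at most $(k/\rho)^{20k}$ cells such that*
$$\operatorname{dist}\big((t-t')w,\ \mathbb Z^{n+1}\big)\le\rho$$
*whenever $t$ and $t'$ lie in the same cell.*

Appendix A.1 contains the proof. Put $\Phi_a(m):=am\log m$, and let $F$ be the $(K-1)$-fold iterate of $\Phi_{4096}$.

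**Theorem 3.** *Let $m\ge2$, and suppose that $D(W)\ge2^{F(m)}$. Then there is a matrix $W'$ such that, for every classifier $f$,*
$$D(W')\le D(W)/\sqrt2,\qquad H_f(W')\le H_f(W)+K^22^{-m}.$$

*Proof.* Let $m_0=m$ and $m_{j+1}=\Phi_{4096}(m_j)$. Write $z_{cc'}=\langle w_c-w_{c'},\bar X\rangle$.

**A forest on the classes.** Start with no edges. When the forest has $j$ edges, look for two classes in different trees such that
$$P(|z_{cc'}|\le2^{m_j})\ge2^{-2m_j}. \tag{2}$$
If such a pair exists, join it by an edge and continue. Otherwise stop. From now on, $j\le K-1$ denotes the final number of edges, so (2) fails for all pairs in different trees.

**A common lattice.** We construct $\lambda\in[4,2^{m_j}]$ and a matrix $V$ with rows $v_c$ such that
$$\|v_c-v_{c'}\|\le\lambda/(8m_j)\quad\text{for all }c,c', \tag{3}$$
$$(w_c-w_{c'})-(v_c-v_{c'})\in\lambda\mathbb Z^{n+1}\quad\text{for }c,c'\text{ in the same tree}. \tag{4}$$
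If $j=0$, take $\lambda=4$ and $V=0$.

Otherwise, let $\mu=m_{j-1}$, $s=2^\mu$ and $\rho=m_j^{-2}$. The edge added at stage $i\in\{0,\dots,j-1\}$ satisfies the hypothesis of Lemma 2 with this $s$ and with $k=2m_i$. The common refinement of the $j$ partitions has $N$ cells, where
$$\log N\le\sum_{i<j}40m_i\log(2m_im_j^2)\le240\mu\log m_j\le3360\mu\log\mu.$$
Here we used $\sum_{i<j}m_i\le2\mu$ and $\log m_j\le14\log\mu$. In particular, $Ns\le2^{m_j}$.

Two of the $N+1$ points $0,\frac1{Ns},\dots,\frac1s$ lie in the same cell. Write their distance as $1/\lambda$, so that $4\le s\le\lambda\le Ns$. For each edge $cc'$, the vector $w_c-w_{c'}$ is then an element of $\lambda\mathbb Z^{n+1}$ plus a remainder of norm at most $\rho\lambda$.

Set $v_c=0$ at one root of each tree. Define the other rows so that $v_c-v_{c'}$ equals the remainder along each edge. Summing along paths gives (4). It also gives $\|v_c-v_{c'}\|\le j\rho\lambda$ for all pairs, which implies (3) because $8j\le m_j$.

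**The new weights.** Let $W'=(W+V)/2$. Since $\lambda\le2^{F(m)}\le D(W)$, inequality (3) gives $D(W')\le\frac{17}{32}D(W)\le D(W)/\sqrt2$.

Fix a pair of classes, and write $z=z_{cc'}$ and $\zeta=\langle v_c-v_{c'},\bar X\rangle$. The increase of its hinge loss, in either orientation, is at most
$$\xi:=\max_{y=\pm1}\Big[\big(1-y\tfrac{z+\zeta}2\big)_+-(1-yz)_+\Big]_+.$$
By convexity, $\xi\le(1+|\zeta|)/2$. Moreover,
$$\xi=0\quad\text{if }z=\zeta\text{ or }|z|\ge|\zeta|+2. \tag{5}$$
Indeed, in the second case $(z+\zeta)/2$ has the sign of $z$, and its absolute value lies in $[1,|z|]$.

Suppose that $|\zeta|\le\lambda/4$. If the classes are in the same tree, then $z-\zeta\in\lambda\mathbb Z$ by (4), so (5) applies. If they are in different trees, (5) applies unless $|z|\le\lambda$, an event of probability less than $2^{-2m_j}$. Hence
$$\mathbb E\xi\le\mathbb E\big[|\zeta|\mathbb 1\{|\zeta|>\lambda/4\}\big]+\lambda2^{-2m_j}.$$

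The variable $|\zeta|$ is distributed as the absolute value of a Rademacher sum with coefficient vector $v_c-v_{c'}$. By (3) and Hoeffding's inequality, $P(|\zeta|>\lambda/4)\le2e^{-2m_j^2}$. By Cauchy–Schwarz, the first term above is then at most $\lambda e^{-m_j^2}\le2^{-m_j}$. Thus $\mathbb E\xi\le2\cdot2^{-m}$.

Finally, $H_f(W')-H_f(W)$ is at most the sum of $\mathbb E\xi$ over the $\binom K2$ pairs. ∎

The forest explains why the exponent compounds. Correcting one pair of classes perturbs the other margins on the scale $\lambda$. After that, events of probability about $1/\lambda$ contribute to the loss, so the next pair must be resolved at this much finer level.

### 4.3 Bound on the error rate

To iterate Theorem 3, we need the growth rate of $F$. It is computed in Appendix A.2.

**Lemma 4.** *For every $a>0$ there are constants $c_a,C_a,C_a'>0$ such that, for all $m$ large enough in terms of $a$ and all $K\ge2$,*
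$$m(c_aB)^{K-1}\le\Phi_a^{\circ(K-1)}(m)\le m(C_aB)^{K-1}\le(mK^K)^{C_a'},$$
*where $B=\log m+K\log K$.*

**Theorem 5.** *There is an absolute constant $C$ such that the following holds for all $n$, all $K\ge2$ and all $\varepsilon\le1/4$. Every majority vote $f$ admits a matrix $W$ with*
$$H_f(W)\le\varepsilon/2,\qquad \frac{2\sqrt K}{\varepsilon}D(W)\le\varepsilon^{-(C\Lambda)^{K-1}}.$$
*Consequently, $\delta_K(\varepsilon)\ge\varepsilon^{(C\Lambda)^{K-1}}$.*

*Proof.* Scale a representation of $f$ so that all margins are at least 1. Its hinge loss is zero. Let $r_*=\lceil C_1(\log(1/\varepsilon)+K\log K)\rceil$, where $C_1$ is a large absolute constant.

As long as $\log D(W)\ge F(r_*)$, apply Theorem 3 with $m$ equal to the largest integer $r$ such that $F(r)\le\log D(W)$. Each step lowers $\log D(W)$ by at least $1/2$. The process therefore stops, and it uses each value $r$ at most $2F(r+1)$ times. By Lemma 4, the final matrix satisfies
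$$H_f(W)\le2K^2\sum_{r\ge r_*}F(r+1)2^{-r}\le K^{O(K)}2^{-r_*/2}\le\varepsilon/2,$$
provided that $C_1$ is large enough.

It also satisfies $\log D(W)<F(r_*)$. We have $\log r_*=O(\Lambda)$ and $r_*\le2^{O(K-1)}\log(1/\varepsilon)$. Lemma 4 then gives
$$\log(2\sqrt K/\varepsilon)+F(r_*)\le(C\Lambda)^{K-1}\log(1/\varepsilon).$$
Finally, if $R(f,g)\ge\varepsilon$, Lemma 1 yields $\sqrt K\,D(W)\,d(f,g)\ge\varepsilon/2$. ∎

No assumption on the margins or on the class frequencies of $f$ is needed.

### 4.4 Tightness Guarantees

We now show that all $K-1$ iterations in the definition of $F$ are necessary. We use the following theorem of Håstad (1994). For an absolute $c>0$ and every large power of two $q$, there is a threshold function of $q$ variables whose integer representations all contain a weight of magnitude at least $q^{cq}$. Appendix A.3 converts it to the form we need.

**Lemma 6.** *There is $c_0>0$ such that, for every large integer $m$, there exist a function $h(y)=\operatorname{sign}\langle u,y\rangle$ without ties on $\{-1,1\}^m$ and a probability measure $\alpha$ on $h^{-1}(1)$ whose mean $p$ satisfies*
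$$\|p\|_1\le\tfrac12m^{-c_0m}.$$
*No coordinate is constant on $h^{-1}(1)$.*

The *discrepancy* of a pair $(f,g)$ is $\Delta=\chi(g)-\chi(f)$. We call the pair *admissible* if $f$ is a majority vote and $\Delta_{c,i}\ne0$ only when $\bar x_i$ takes both signs on $f^{-1}(c)$. In particular, column 0 of $\Delta$ then vanishes.

To *move mass $\kappa$ from $c$ to $c'$ at $x$* means to decrease $P(X=x,Y=c)$ by $\kappa$ and to increase $P(X=x,Y=c')$ by $\kappa$. This transfers $\kappa\bar x$ from row $c$ to row $c'$ of the Chow matrix.

**Proposition 7.** *Let $m$ be as in Lemma 6. Let $(f,g)$ be an admissible pair with $K$ classes and $n$ inputs, such that $\|\Delta\|_1\le2^{-n-3m}$. Then there is an admissible pair $(f',g')$ with $K+1$ classes and $n+2m$ inputs such that*
$$R(f',g')\ge(1-2^{-m})^2R(f,g),\qquad\|\Delta'\|_1\le m^{-c_0m}\|\Delta\|_1.$$

*Proof.* Write the new input as $(x,y,z)$ with $y,z\in\{-1,1\}^m$. Let
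$$S=\{h(y)=1,\ z=\mathbf 1\},\qquad q=1-P(S)=1-2^{-m-1},\qquad\theta=2^{-m}.$$
Define $f'=K+1$ on $S$ and $f'=f(x)$ elsewhere.

For large $M$, the affine function $\langle u,y\rangle+M\sum_i(z_i-1)$ is positive on $S$ and negative elsewhere. A large multiple of it can serve as the score of class $K+1$, so $f'$ is a majority vote.

Let $g^1$ assign the class $K+1$ on $S$ and equal $g(x)$ elsewhere. Recall that $x$ is independent of $(y,z)$ and that column 0 of $\Delta$ vanishes. The discrepancy of $(f',g^1)$ is therefore $q\Delta$, padded with zeros.

We build a second labeling $g^2$, starting from $f'$. For each nonzero entry $\Delta_{c,i}$, admissibility provides $x^{c,i}\in f^{-1}(c)$ whose $i$-th coordinate is $\operatorname{sign}\Delta_{c,i}$. Let $\tilde x^{c,i}$ be this point with the $i$-th coordinate flipped, and put
$$\kappa_{c,i}=\frac{q(1-\theta)}{2\theta}|\Delta_{c,i}|.$$
For every $y\in h^{-1}(1)$, make two moves:

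- move mass $\kappa_{c,i}\alpha(y)$ from $c$ to $K+1$ at $(x^{c,i},-y,\mathbf 1)$;
- move mass $\kappa_{c,i}\alpha(y)$ from $K+1$ to $c$ at $(\tilde x^{c,i},y,\mathbf 1)$.

Each move takes mass from the class that $f'$ predicts at that point. The total taken at any point is at most $\sum\kappa_{c,i}\le2^{-n-2m}$, which is the mass of a point. So $g^2$ is a valid labeling.

In the blocks $(1,x,y,z)$, the moves for $(c,i)$ add to row $c$ the vector
$$\kappa_{c,i}\big(0,\ -2\operatorname{sign}(\Delta_{c,i})e_i,\ 2p,\ 0\big).$$
Set $g'=(1-\theta)g^1+\theta g^2$. By the choice of $\kappa_{c,i}$, the $x$-block cancels exactly. For $c\le K$, row $c$ of the new discrepancy is
$$\Delta'_c=q(1-\theta)\|\Delta_c\|_1\,(0,0,p,0).$$
Row $K+1$ is minus the sum of these rows. Hence $\|\Delta'\|_1\le2\|p\|_1\|\Delta\|_1$. Also, $R(f',g')\ge(1-\theta)q\,R(f,g)$.

It remains to check admissibility, which concerns only the $y$-block. On a nonempty class $c\le K$, every $y$ occurs with $z\neq\mathbf 1$. On class $K+1$, each $y_i$ takes both signs by Lemma 6. ∎

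A smaller discrepancy can be cancelled on rarer points. This allows a larger $m$, which in turn leaves a much smaller discrepancy for the next class.

**Theorem 8.** *There are absolute constants $c,\varepsilon_0>0$ such that $\delta_K(\varepsilon)\le\varepsilon^{(c\Lambda)^{K-1}}$ for all $K\ge2$ and $\varepsilon\le\varepsilon_0$.*

*Proof.* Let $m_0=\lfloor\log(1/\varepsilon)\rfloor$ and $m_{j+1}=\lfloor\frac{c_0}4m_j\log m_j\rfloor$. If $\varepsilon_0$ is small enough, then $m_{j+1}\ge\Phi_{c_0/8}(m_j)\ge3m_j$. For each $j\ge0$, we construct an admissible pair with $j+2$ classes, $n_j\le3m_j$ inputs, and
$$\|\Delta\|_1\le m_j^{-c_0m_j}\le2^{-4m_{j+1}}. \tag{6}$$

For $j=0$, let $f$ be the function $h$ of Lemma 6 with $m=m_0$. For each $y\in h^{-1}(1)$, move mass $2^{-m_0}\alpha(y)$ to the opposite class at both $y$ and $-y$. The risk is $2^{1-m_0}\ge2\varepsilon$, and the rows of the discrepancy are $\pm2^{1-m_0}(0,p)$. The pair is admissible and satisfies (6).

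For the inductive step, we have $n_j\le m_{j+1}$. So (6) allows us to apply Proposition 7 with $m=m_{j+1}$. The new pair has at most $3m_{j+1}$ inputs and satisfies (6) at $j+1$.

Throughout, the risk is at least $2\varepsilon\prod_{j\ge1}(1-2^{-m_j})^2\ge\varepsilon$. Taking $j=K-2$ gives
$$\log\frac1{\delta_K(\varepsilon)}\ge m_{K-1}\ge\Phi_{c_0/8}^{\circ(K-1)}(m_0),$$
and Lemma 4 completes the proof. ∎

Theorems 5 and 8 together establish (1). Its two extreme regimes are
$$\delta_K(\varepsilon)=\varepsilon^{\Theta_K((\log\log(1/\varepsilon))^{K-1})}\quad(K\text{ fixed}),\qquad \delta_K(\varepsilon)=2^{-K^{(1+o(1))K}}\quad(\varepsilon\le\varepsilon_0\text{ fixed}).$$

The norm bound of Theorem 5 is tight in the same sense. For the pair just constructed, Lemma 1 shows that $H_f(W)\le\varepsilon/2$ forces $\|W\|\ge\varepsilon/(2d(f,g))$. Thus, even on separable data, a small constant hinge loss can require weights that are doubly exponential in $K$.

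### 4.5 Multi-class Reconstruction Algorithm

As in De et al. (2014), robustness leads to an algorithm: find any labeling with nearly the right Chow matrix, and round it. Let $g_W(x)$ be the softmax of $W\bar x$, and let $\delta=\varepsilon^{(C\Lambda)^{K-1}}$ be as in Theorem 5.

> **Algorithm 1.** The input is a matrix $\hat\chi$. Start from $W=0$.
> 1. Estimate $\chi(g_W)$ within $\delta/16$ from fresh unlabeled examples. Let $G$ be this estimate minus $\hat\chi$.
> 2. If $\|G\|>\delta/2$, replace $W$ by $W-G$ and return to Step 1.
> 3. Output the majority vote $\hat f$ defined by $W$.

**Corollary 9.** *Let $f$ be a majority vote, and suppose that $\|\hat\chi-\chi(f)\|\le\delta/16$. With probability at least $0.99$, Algorithm 1 stops in time $\mathrm{poly}(n,K,1/\delta)$ and $P(\hat f(X)\ne f(X))\le2\varepsilon$.*

*Proof.* The cross-entropy $L(W)=-\mathbb E\ln (g_W)_{f(X)}(X)$ is nonnegative, and $L(0)=\ln K$. Its gradient is $\chi(g_W)-\chi(f)$, which is 1-Lipschitz because $\mathbb E\bar X\bar X^\top=I$.

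Since $\|G-\nabla L\|\le\delta/8$, each update lowers $L$ by at least $\|G\|^2/2-\|G\|\delta/8\ge\delta^2/16$. There are thus at most $16\ln K/\delta^2$ updates. An estimate from $N$ examples has mean squared error at most $(n+1)/N$, so polynomially many examples make all estimates accurate with probability $0.99$.

At termination $d(f,g_W)<\delta$, and Theorem 5 gives $R(f,g_W)<\varepsilon$. Wherever $\hat f(x)\ne f(x)$, the class $f(x)$ has softmax weight at most $1/2$. This gives the factor 2. ∎

Each column of $\chi(f)$ can be estimated from labeled examples that reveal one attribute. Imperfect labels are also covered. Under a known invertible mislabeling matrix $\mathbf P$, the observed Chow matrix is $\mathbf P\chi(f)$, so it suffices to estimate it within $\delta/(16\|\mathbf P^{-1}\|)$.

## 5 Chow Bound with Gaussian Inputs

The doubly exponential dependence on $K$ persists for continuous inputs. Define $\delta^{G}_K(\varepsilon)$ as before, with $X\sim N(0,I_n)$ and maximizers that are almost surely unique. In this section, constants may depend on $K$.

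**Theorem 10.** *For every fixed $K\ge2$, we have $\delta_K^G(\varepsilon)=\varepsilon^{2^{K-1}+o(1)}$ as $\varepsilon\to0$.*

*Proof.* **Sufficiency.** We use the elementary Gaussian bound $P(|\langle w,\bar X\rangle|\le s)\le Cs/\|w\|$. Fix $\iota>0$, on which constants may also depend. For small $\eta$, put $s_0=1$ and $s_{j+1}=(s_j^2/\eta)^{1+\iota}$. Then $s_{K-1}=\eta^{-b}$, where $b\to2^{K-1}-1$ as $\iota\to0$.

Grow a forest as in Theorem 3, replacing (2) by $\|w_c-w_{c'}\|\le s_{j+1}$. Suppose that it stops with $j$ edges. Let $v_c=w_c-w_{\mathrm{root}(c)}$ and $W'=(W+V)/2$, and note that $D(V)\le Ks_j$.

Within a tree we have $z=\zeta$, so $\xi=0$. For classes in different trees, $r:=\|w_c-w_{c'}\|$ exceeds $s_{j+1}$. Use (5), and split according to whether $|\zeta|\le Cs_j\sqrt{\log r}$. For small $\eta$, this gives
$$\mathbb E\xi\le\mathbb E\big[(1+|\zeta|)\mathbb 1\{|z|<|\zeta|+2\}\big]\le C's_j^2\frac{\log r}r\le\eta.$$

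When $D(W)$ is large, choose $\eta$ so that $4K\eta^{-b}=D(W)$. Then $D(W')\le\frac58D(W)$, and the hinge loss increases by $O(D(W)^{-1/b})$.

Start from a representation of $f$ scaled to have hinge loss at most $\varepsilon/4$, which exists by dominated convergence. Contract until $D(W)\le C''\varepsilon^{-b}$. The increases are dominated by a geometric series, whose sum is at most $\varepsilon/4$ for large $C''$. Lemma 1 then gives $\delta_K^G(\varepsilon)=\Omega(\varepsilon^{b+1})$.

**Necessity.** Let $f_1\equiv1$. Let $f_{k+1}(x,y)$ equal $k+1$ if the new scalar input $y$ is positive, and $f_k(x)$ otherwise. The classifier $f_K$ is the almost sure limit, as $M\to\infty$, of the majority votes with scores $0,Mx_1,\dots,M^{K-1}x_{K-1}$. Both $R$ and $d$ pass to this limit, so it suffices to treat $f_K$ with a risk strictly above $\varepsilon$.

For $k=2$, swap the labels on $[-t,t]$. The risk is $\Theta(t)$, the discrepancy has norm $O(t^2)$, and its column 0 vanishes.

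Now suppose that $(f_k,g)$ has a discrepancy with rows $(0,\Delta_c)$ and small norm $\kappa>0$. Extend $g$ to $g^1$ by assigning the class $k+1$ when $y>0$. This halves both the risk and the discrepancy.

For each $c\le k$, fix a unit ball $B_c\subset f_k^{-1}(c)$. Starting from $f_{k+1}$, form $g^2$ by two moves for each $c$, spread uniformly over the indicated sets:

- move mass $\kappa$ from $c$ to $k+1$ on $B_c\times[-\gamma,0]$;
- move mass $\kappa$ from $k+1$ to $c$ on $(B_c-\Delta_c/(2\kappa))\times(0,\gamma]$.

The Gaussian density is bounded below on these sets, so the moves are feasible with $\gamma=C\kappa$. They add $(0,-\Delta_c/2,\kappa\gamma)$ to row $c$. Hence $(g^1+g^2)/2$ keeps at least a quarter of the original risk. Its discrepancy has norm $O(\kappa^2)$, and its column 0 vanishes.

After $K-2$ steps, the risk is $\Omega(t)$ and the Chow distance is $O(t^{2^{K-1}})$. It remains to take $t$ equal to a large constant times $\varepsilon$. ∎

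Thus an additional class doubles the exponent for Gaussian inputs. On the cube, it multiplies the exponent by a factor of order $\log\log(1/\varepsilon)$.

## 6 Conclusion and Future Work

We determined how precisely first-order statistics must be known in order to certify a multi-class majority vote. On the cube, the upper and lower bounds agree up to the absolute constant inside the power in (1). For Gaussian inputs, they give the exact exponent.

Two questions remain. First, the labelings in our lower bounds are probabilistic and are not themselves majority votes. We have not shown that the same precision is needed to distinguish two majority votes, so we do not claim that Algorithm 1 is optimal. Second, Lemma 2 relies on independent unbiased inputs, and it would be useful to know which dependent voters admit a dimension-free bound.

## A Tools for Section 4

### A.1 Tools for Theorem 3

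*Proof of Lemma 2.* By rescaling, assume that $s=1$. Discard the coordinates $i\ge1$ with $w_i=0$. Write $|u|_{\mathbb T}$ for the distance from $u$ to $\mathbb Z$, and let $\psi(t)=\sum_{i\ge1}|tw_i|_{\mathbb T}^2$.

**A large set of frequencies.** The function
$$z\mapsto\int_{-1}^1(1-|t|)e^{\mathrm i\pi tz}\,dt=\Big(\frac{\sin(\pi z/2)}{\pi z/2}\Big)^2$$
is nonnegative, and it is at least $4/\pi^2$ on $[-1,1]$. Take its expectation at $z=\langle w,\bar X\rangle$, and use $|\cos\pi u|\le e^{-4|u|_{\mathbb T}^2}$. We obtain
$$\int_0^1e^{-4\psi(t)}dt\ge\frac2{\pi^2}2^{-k}.$$
So $T=\{t\in[0,1]:\psi(t)\le k\}$ has measure $\tau\ge\frac2{\pi^2}2^{-k}-e^{-4k}\ge2^{-k-3}$.

For $i\ge1$, define
$$a_i=\frac1\tau\int_T|tw_i|_{\mathbb T}^2\,dt,\qquad b_i=\min(1,|w_i|).$$
Then $\sum_ia_i\le k$. The set $\{t\in[0,1]:|tw_i|_{\mathbb T}\le r\}$ has measure at most $4r/b_i$. Taking $r=\tau b_i/8$ shows that $a_i\ge\tau^2b_i^2/128>0$. Hence
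$$\|b\|\le\beta:=2^{k+7}\sqrt k.$$

**A small generating set.** Order the coordinates so that $a_1\le a_2\le\cdots$, and scan them in this order. Add $i$ to a set $J$ if $w_i$ is at distance more than 1 from every $\{0,\pm1\}$-combination of the weights already selected.

Distinct sign patterns on $J$ give sums that differ by more than 2. Conditionally on the other inputs, at most one pattern therefore satisfies $|\langle w,\bar X\rangle|\le1$. It follows that $|J|\le k$.

By construction, every $i\ge1$ has a representation
$$w_i=\sum_{l\in J,\ l\le i}\sigma_{il}w_l+r_i,\qquad\sigma_{il}\in\{0,\pm1\},\quad|r_i|\le b_i. \tag{7}$$
When $|w_i|\le1$, we use the empty combination.

**One large cell.** The mean of $\sum_{l\in J}|tw_l|_{\mathbb T}^2/a_l$ over $T$ is at most $k$. By Markov's inequality, there is $T'\subset T$ of measure at least $\tau/2$ on which $|tw_l|_{\mathbb T}\le\sqrt{2ka_l}$ for all $l\in J$. Partition $T'$ by recording:

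- the signed residue of $tw_l$ modulo 1, within $\rho\sqrt{a_l}/(6k^{3/2})$, which takes at most $18k^2/\rho$ intervals for each $l\in J$;
- the value of $t$, within $\rho/(6\beta)$, which takes at most $8\beta/\rho$ intervals;
- the residue of $tw_0$, within $\rho/6$, which takes at most $7/\rho$ intervals.

Let $u$ be the difference of two points in the same part. Since $a_l\le a_i$ for each term of (7),
$$|uw_i|_{\mathbb T}\le\frac{\rho\sqrt{a_i}}{6\sqrt k}+\frac{\rho b_i}{6\beta}\qquad(i\ge1).$$
Together with $|uw_0|_{\mathbb T}\le\rho/6$, this gives $\operatorname{dist}(uw,\mathbb Z^{n+1})\le\rho/2$. The part $A$ of largest measure satisfies
$$\frac2{|A|}\le2^{k+5}\Big(\frac{18k^2}\rho\Big)^k\frac{56\beta}{\rho^2}\le(k/\rho)^{20k}.$$

**Covering the interval.** Choose a maximal family of disjoint translates $t_\nu+A$ with $t_\nu\in[0,1]$. They lie in $[0,2]$, so there are at most $2/|A|$ of them. By maximality, each $t\in[0,1]$ belongs to some $t_\nu+A-A$, and we assign it to one such $\nu$. Then $(t-t_\nu)w$ is within $\rho/2$ of $\mathbb Z^{n+1}$, and the triangle inequality concludes. ∎

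### A.2 Tools for Theorem 5

*Proof of Lemma 4.* Let $m_j=\Phi_a^{\circ j}(m)$ and $L_j=\log m_j$, so that $m_{K-1}=m\prod_{j=0}^{K-2}aL_j$. Take $m$ large enough that $aL_0\ge\sqrt{L_0}\ge2$.

For $C_a\ge2$, we have
$$K\log(C_aB)=K\log(C_aK)+K\log(B/K)\le(2+\log C_a)B.$$
If $m_j\le m(C_aB)^j$ with $j\le K-1$, it follows that $L_j\le(3+\log C_a)B$. Choosing $C_a\ge a(3+\log C_a)$ proves the upper bound by induction. The same estimate gives the last inequality of the lemma, with $C_a'=3+\log C_a$.

For the lower bound, note that $L_{j+1}\ge L_j+\frac12\log L_j\ge L_j+1$. Hence $L_j\ge j+4$, and for an absolute $c>0$,
$$L_j\ge L_0+\tfrac12\sum_{i<j}\log(i+4)\ge c\big(L_0+(j+2)\log(j+2)\big).$$
For $2\le u\le K$ we have $L_0+u\log u\ge\frac12(u/K)^2B$. Multiply these bounds over $u=j+2$, and use $\prod_{u=2}^K(u/K)\ge e^{-(K-1)}$. ∎

### A.3 Tools for Proposition 7

*Proof of Lemma 6.* Let $q$ be the largest power of two below $m$. Take a representation without ties of Håstad's function on $q$ variables. Multiply its constant term by a new variable, and add dummy variables up to a total of $m$. This gives an odd function $h=\operatorname{sign}\langle u,\cdot\rangle$.

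Let $p$ be the point of smallest norm in the convex hull of $h^{-1}(1)$, and let $\alpha$ be a probability measure on $h^{-1}(1)$ with mean $p$. Then $p\ne0$, and $\langle p,y\rangle\ge\|p\|^2$ on $h^{-1}(1)$. So $mp/\|p\|^2$ represents $h$ with margin at least $m$. Rounding its coordinates to integers changes each score by at most $m/2$, and therefore preserves $h$.

Now fix the added variables to 1. We obtain an integer representation of Håstad's function whose coefficients have magnitude at most $2m^2/\|p\|$. Thus
$$\|p\|_1\le2m^{5/2}q^{-cq}\le\tfrac12m^{-c_0m}$$
for a suitable $c_0>0$ and all large $m$. Finally, a coordinate that is constant on $h^{-1}(1)$ would force $\|p\|_1\ge1$. ∎
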